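# P-CLASSIC revisited: A short proof of correctness and a corrected polytree bound

Claude

*Autonomous unpublished manuscript*

## Abstract

P-CLASSIC, due to Koller, Levy and Pfeffer, combines a description logic with Bayesian networks. Its main theorem, published without proof, says that a bottom-up algorithm computes the probability of any description correctly and efficiently. We give a short, self-contained proof of correctness, based on a single branching-process identity. With unit-cost arithmetic and a fixed vocabulary, the running time is linear in the length of the query and quadratic in the number of probabilistic classes. For polytree networks it is polynomial in the size of the knowledge base, provided the query is fixed or the number of roles is bounded. Some such proviso is necessary unless P = NP: without one, even deciding whether the probability is positive is NP-hard for polytrees.

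## 1 Introduction

A description logic can tell us that one class contains another, but not how large a part of it the smaller class makes up. Bayesian networks answer quantitative questions, but only about a fixed list of variables. P-CLASSIC (Koller, Levy and Pfeffer 1997, henceforth KLP) joins the two. A network describes an individual, says how many fillers it has for each role, and selects the networks that describe those fillers.

KLP state that every knowledge base has a model, and that all models give a description the same probability. Their main result, Theorems 4.1 and 4.2, is that the algorithm **ComputeProbability** finds this probability efficiently. They omit the proofs, but outline three arguments: a model whose elements are sets of description-logic properties, an induction on depth for uniqueness, and a d-separation argument for the algorithm. We know of no complete published proof, so this outline is our point of comparison.

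In this paper, we shorten that route. We keep the induction, but use it to prove an explicit formula. The same formula is the chain rule for the network that the algorithm builds, so uniqueness and correctness follow together, without d-separation. Our model consists of trees of independent uniform numbers, so no measure on sets of properties has to be constructed. Our theorems carry the same numbers as theirs.

One claim needs care. KLP assert that polytree networks make the running time polynomial in the size of the knowledge base. We prove this, with unit-cost arithmetic, for every fixed query. We also prove a bound polynomial in the query and knowledge base together when the number of roles is bounded. We do not prove the joint bound for arbitrarily many roles, because it is false unless P = NP (Theorem 5.1).

The tools are classical. Our formula is the generating-function recursion for multi-type branching processes, and indexing a random tree by words comes from the same theory (Harris 1963). Related recursions for properties of random trees appear in (Chen *et al.* 2012; Cator and Don 2015). Pfeffer and Koller (2000) give a measure-theoretic semantics for recursive probability models, and Jaeger (2006) interprets probabilistic roles by sampling. Our running time analysis uses conditioning and tree propagation (Pearl 1988), the latter in factor-graph form (Kschischang *et al.* 2001). The hardness proof follows Cooper (1990) in encoding constraints as evidence. We have not seen the limitation of the polytree claim noted before.

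## 2 The P-CLASSIC Language

We recall the language of KLP and fix notation.

### 2.1 The Description Logic

A *vocabulary* lists finitely many primitive concepts $A$, roles $R$ and attributes $Q$. It also gives a finite set of possible values for each attribute, and a bound $b_R$ on the number of fillers for each role. Descriptions are generated by

$$C,D \;\to\; A \mid \neg A \mid (\mathsf{fills}\ Q\ v) \mid C\sqcap D \mid \forall R.C \mid (\ge n\ R) \mid (\le n\ R).$$

We write $\top$ for the empty conjunction. Names defined in the terminology are abbreviations, and we replace them by their definitions.

A description is *canonical* if it has the form

$$C=\alpha\sqcap\beta_1\sqcap\dots\sqcap\beta_m,\qquad \beta_j=(\ge l_j\ R_j)\sqcap(\le u_j\ R_j)\sqcap\forall R_j.D_j .$$

Here $\alpha$ is a conjunction of terms $A$, $\neg A$ and $(\mathsf{fills}\ Q\ v)$, the roles $R_j$ are distinct, and the $D_j$ are canonical. The *subexpressions* of $C$ are $C$ itself and the subexpressions of the $D_j$.

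Every description has a canonical equivalent. To obtain it, group the conjuncts by role, keep the tightest number restrictions, merge $\forall R.D\sqcap\forall R.E$ into $\forall R.(D\sqcap E)$, and recurse. Missing parts are supplied by $l_j=0$, $u_j=\infty$ and $D_j=\top$. As in KLP, the algorithm receives its query in canonical form.

### 2.2 The Probabilistic Component

A knowledge base $\Delta$ has a finite set $\mathcal P$ of *p-classes*, with a distinguished root $P^*$. Each $P\in\mathcal P$ has a Bayesian network $N_P$ with the following nodes:

- a Boolean node for each primitive concept;
- a node FILLS$(Q)$ for each attribute, ranging over its values;
- nodes NUMBER$(R)\in\{0,\dots,b_R\}$ and PC$(R)\in\mathcal P$ for each role.

The node PC$(R)$ is deterministic and childless, and it is the only permitted child of NUMBER$(R)$. We store its table by listing the p-class selected in each row. Concept introductions are zero entries in the tables and need no separate treatment.

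A *state* $s$ assigns values to all nodes other than the PC nodes. We write $N_P(s)$ for its probability, $s(R)$ for its value of NUMBER$(R)$, and $\pi_P(R,s)$ for the value it forces on PC$(R)$. A state decides $\alpha$ and all the number restrictions at the top level of a description.

## 3 Semantics of P-CLASSIC

An interpretation $I$ gives each description $C$ its usual extension $C^I$ in a domain. As in CLASSIC, distinct names denote distinct elements. For a state $s$, let $s^I$ be the set of elements whose primitive concepts, attribute values and numbers of fillers are those given by $s$. These sets are pairwise disjoint.

Given a distribution $\mu$ on the domain and a state $s$ with $\mu(s^I)>0$, consider the following experiment. Draw $x$ from $\mu$ conditioned on $s^I$. Then, independently for each role $R$, list the $R$-fillers of $x$ in uniformly random order as $y_{R,1},\dots,y_{R,s(R)}$. It is understood that descriptions have measurable extensions and that this experiment is measurable.

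**Definition 3.1:** The distribution $\mu$ is *consistent* with $P$ if

1. $\mu(s^I)=N_P(s)$ for every state $s$,

and, in the experiment for each $s$ with $N_P(s)>0$,

2. the distribution of each $y_{R,i}$ is consistent with $\pi_P(R,s)$;
3. for any descriptions $E_{R,i}$, the events $y_{R,i}\in E_{R,i}^I$ are mutually independent.

Since condition 2 is recursive, we take consistency to be the largest relation satisfying these conditions. ∎

A *model* of $\Delta$ is an interpretation together with a distribution $\mu_P$ consistent with $P$, for each $P\in\mathcal P$. We write $\Delta\models\Pr(C)=\rho$ if $\mu_{P^*}(C^I)=\rho$ in every model.

KLP state condition 3 in words, and one could read it more strongly, as independence of the elements $y_{R,i}$ themselves. Our results hold under either reading: uniqueness uses only the weaker one, and the model below satisfies the stronger one.

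**Theorem 3.2:** *Every P-CLASSIC knowledge base has a model.*

**Proof:** Let $W$ be the countable set of finite words over the letters $(R,i)$, $1\le i\le b_R$, with empty word $\epsilon$. Choose numbers $\omega(w)$, $w\in W$, independently and uniformly from $[0,1)$. They are almost surely distinct, so this defines a distribution on the set $\Omega$ of injective maps $W\to[0,1)$. Define the subtree $\omega_{R,i}\in\Omega$ by $\omega_{R,i}(w)=\omega((R,i)w)$.

Take $\mathcal P\times\Omega$ as the domain, interpret the names by any distinct elements, and let $\mu_P$ be the distribution of $(P,\omega)$. For each $P$, cut $[0,1)$ into intervals of lengths $N_P(s)$, one for each state. Give $(P,\omega)$ the primitive concepts and attribute values of the state $s$ whose interval contains $\omega(\epsilon)$. Let its $R$-fillers be

$$(\pi_P(R,s),\ \omega_{R,i}),\qquad 1\le i\le s(R).$$

These are distinct because $\omega$ is injective. Hence $(P,\omega)\in s^I$, and condition 1 holds. All maps used are Borel, which gives the required measurability.

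The number $\omega(\epsilon)$ and the subtrees $\omega_{R,i}$ use disjoint sets of coordinates. Given $s$, the fillers are therefore independent, and each $R$-filler has distribution $\mu_{\pi_P(R,s)}$. Shuffling the fillers of a role does not change their joint distribution. So the pairs $(\mu_P,P)$ form a relation satisfying all three conditions. ∎

We now define the formula on which the rest of the paper depends. Brackets denote indicators, and $0^0=1$. For canonical $C$, set recursively

$$F_P(C)=\sum_s N_P(s)\,[s\models\alpha]\,\prod_{j=1}^m g_j\big(s(R_j),\,\pi_P(R_j,s)\big),\tag{1}$$

where

$$g_j(h,P')=[\,l_j\le h\le u_j\,]\;F_{P'}(D_j)^h.\tag{2}$$

The recursion stops when $m=0$. All these values lie in $[0,1]$.

**Theorem 3.3:** *If $C$ is canonical and $\mu$ is consistent with $P$, then $\mu(C^I)=F_P(C)$. Consequently, every description has exactly one probability entailed by $\Delta$, namely the value of $F_{P^*}$ on its canonical form.*

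**Proof:** We use induction on $C$, for all $P$ and $\mu$ at once. By condition 1, the sets $s^I$ have measures $N_P(s)$, which sum to 1. Condition on one of positive measure.

If $s$ violates $\alpha$ or one of the number restrictions, then $C$ fails. Otherwise, $C$ holds exactly when $y_{R_j,i}\in D_j^I$ for all $j$ and all $i\le s(R_j)$. By condition 2 and the induction hypothesis, each such event has probability $F_{\pi_P(R_j,s)}(D_j)$. The roles are distinct, so the events concern different $y_{R,i}$ and are independent by condition 3. Multiplying their probabilities and summing over $s$ gives (1).

Thus all models give the value $F_{P^*}(C)$. Since a model exists, no other value is entailed. ∎

## 4 Inference Algorithm

Figure 1 restates the algorithm of KLP. The subroutine **Evaluate** returns the probability of the given evidence in a Bayesian network.

```
ComputeProbability(C, Δ)
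  for each subexpression E = α ⊓ β_1 ⊓ ... ⊓ β_m of C, innermost first
    for each p-class P (only P* when E = C)
      BN := N_P
      for j := 1 to m
        add to BN a Boolean node B_j with parents NUMBER(R_j), PC(R_j)
        for each value (h, P') of these parents
          Pr(B_j = true | h, P') := [l_j ≤ h ≤ u_j] · Prob_P'(D_j)^h
      Prob_P(E) := Evaluate(BN, α and B_1 = ... = B_m = true)
  return Prob_P*(C)
```

*Figure 1: Algorithm **ComputeProbability**.*

**Theorem 4.1:** *For every knowledge base $\Delta$ and canonical description $C$, **ComputeProbability** returns the unique $\rho$ with $\Delta\models\Pr(C)=\rho$. That is, it is sound and complete.*

**Proof:** Suppose inductively that $\mathit{Prob}_{P'}(D_j)=F_{P'}(D_j)$ for all $j$ and $P'$. Then the table of $B_j$ is $g_j$. An assignment of positive probability that agrees with the evidence consists of a state $s\models\alpha$, the forced values of the PC nodes, and the value *true* for every $B_j$. By the chain rule, its probability is the term for $s$ in (1). Hence $\mathit{Prob}_P(E)=F_P(E)$, and Theorem 3.3 applies. ∎

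A subsumption query $\Pr(D\mid C)$, where $\Pr(C)>0$, is answered by the quotient $\Pr(C\sqcap D)/\Pr(C)$.

We turn to the running time. Arithmetic operations, comparisons and table accesses count as single steps; Section 5.2 discusses bit costs. Let $K$ be the size of $\Delta$, let $p=|\mathcal P|$, and let $b$ be the largest of the numbers $b_R+1$ (or 1 if there are no roles). A *polytree* is a network with no undirected cycle.

Call a role $R$ *detached* in $P$ if NUMBER$(R)$ is not a parent of PC$(R)$ in $N_P$. Let $k$ be the largest number of detached roles among $R_1,\dots,R_m$, over all p-classes and all subexpressions of $C$. Thus $k$ is at most the number of roles, and at most the length $|C|$.

Finally, let $T$ bound the cost of ordinary inference in the given networks. Precisely, $T$ steps must suffice to write down, and compute a probability of evidence in, any network obtained from some $N_P$ by deleting some PC nodes and replacing the rest by Boolean nodes with the same parents.

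**Theorem 4.2:** *With a suitable implementation of **Evaluate**, the algorithm takes $O\big(|C|\,p\,(pb+b^kT)\big)$ steps. In particular:*

*(a) For a fixed vocabulary and arbitrary networks, it takes $O(|C|\,p^2)$ steps.*

*(b) If every $N_P$ is a polytree, it takes $O(|C|\,K^{k+3})$ steps. This is polynomial in $K$ for every fixed query. It is linear in $|C|$ and polynomial in $K$ simultaneously whenever $k$ is bounded, for instance if the number of roles is bounded or no role is detached.*

**Proof:** Fix $E$ and $P$. Split the sum (1) according to the values $h_j$ of NUMBER$(R_j)$ for the detached roles $R_j$ at the top level of $E$. There are at most $b^k$ parts.

Within one part, the factor $g_j(s(R_j),\pi_P(R_j,s))$ depends only on the parents of PC$(R_j)$, because its first argument is either fixed or one of those parents. So replace each PC$(R_j)$ by a Boolean node with the same parents, true with this probability, and delete the remaining PC nodes. By the chain rule, the part equals the probability of the following evidence: $\alpha$ holds, the new nodes are true, and the detached numbers have the values $h_j$. Thus **Evaluate** costs $O(b^kT)$, apart from reading $\alpha$.

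Each table $g_j$ costs $O(pb)$ by successive multiplication. The number of subexpressions, the number of blocks $\beta_j$ and the total length of the conjunctions $\alpha$ are all $O(|C|)$. Each is processed for at most $p$ classes, which gives the general bound.

For (a), the vocabulary bounds $b$ and $k$. It also bounds $T$, by direct summation, since the modified networks contain no node ranging over $\mathcal P$.

For (b), we have $p,b\le K$, so it suffices to show $T=O(K^2)$. The modified networks are polytrees of size $O(K)$, and we apply the usual tree propagation. Form the bipartite graph joining each table to its variables. Contracting the edge from each variable to its own table gives the undirected graph of the network, so the bipartite graph is a forest. Restrict the observed variables to their values, and repeatedly remove a leaf:

- A variable that occurs in only one table is summed out of that table.
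- A table with only one variable is multiplied into another table containing that variable. If there is no other, the first rule applies.

Both rules preserve the sum, over all assignments, of the product of the tables. At the end only constants remain, and their product is the answer. No table grows, so each of the $O(K)$ removals costs $O(K)$. ∎

As an example, take a single p-class in which $A$ has probability $1/2$ and, independently, NUMBER$(R)$ is uniform on $\{0,1,2\}$. For the query $A\sqcap(\ge 1\ R)\sqcap\forall R.A$, the inner subexpression $A$ has value $1/2$. The table (2) then has entries $0,\frac12,\frac14$, and (1) gives $\frac12\cdot\frac13\,(0+\frac12+\frac14)=\frac18$.

## 5 Discussion and Extensions

Theorem 4.2 depends on the parameter $k$ and on unit-cost arithmetic. We examine each in turn.

### 5.1 The Number of Roles

KLP say that a polytree still admits linear time inference after the nodes $B_j$ are added. However, $B_j$ closes an undirected cycle whenever NUMBER$(R_j)$ and PC$(R_j)$ are already connected. With many detached roles, the added nodes can encode an arbitrary graph.

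**Theorem 5.1:** *When the vocabulary is part of the input, deciding whether $\Pr(C)>0$ is NP-hard. This holds even if there are two p-classes, every node has at most one parent, every $b_R$ is 1, and $C$ has no nested quantifiers.*

**Proof:** We reduce from graph 3-colorability, which is NP-complete (Garey *et al.* 1976). Given a graph $G$ with $n$ vertices, orient its edges arbitrarily. Use one primitive concept $A$, an attribute $Q_v$ with values $1,2,3$ for each vertex $v$, and a role $R_{e,c}$ for each edge $e$ and color $c$.

There are two p-classes, $P^*$ and $P^+$. The node $A$ is isolated, and is always false in $P^*$ and always true in $P^+$. Otherwise the two networks agree. The nodes FILLS$(Q_v)$ are uniformly distributed roots. For each edge $e=(u,v)$ and color $c$:

- NUMBER$(R_{e,c})$ is 1 if FILLS$(Q_u)=c$, and 0 otherwise;
- PC$(R_{e,c})$ is $P^*$ if FILLS$(Q_v)=c$, and $P^+$ otherwise.

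Every node has at most one parent, so both networks are polytrees. Let $C$ be the conjunction of all the descriptions $\forall R_{e,c}.A$. Since $F_{P^*}(A)=0$ and $F_{P^+}(A)=1$, the factor for $R_{e,c}$ in (1) is 0 if both ends of $e$ have color $c$, and 1 otherwise. By Theorem 3.3,

$$\Pr(C)=3^{-n}\cdot\#\{\text{proper 3-colorings of }G\}.$$

The construction takes polynomial time. ∎

Hence, unless P = NP, no algorithm for polytree knowledge bases runs in time polynomial in $|C|+K$ on a Turing machine, even if it only approximates $\Pr(C)$ within a multiplicative factor. The answers here have denominator $3^n$, so the difficulty does not come from long numbers.

### 5.2 The Cost of Arithmetic

Exact answers can nevertheless be long. Take one p-class in which $A$ has probability $1/2$ and every individual has two $R$-fillers. By (1), the description $\forall R.\cdots\forall R.A$ with $d$ quantifiers has probability $2^{-2^d}$, whose denominator has more than $2^d$ bits. A polynomial time bound must therefore count arithmetic operations or allow a floating-point answer.

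The second option follows from the first by the standard analysis of rounding errors (Higham 2002). The procedure of Theorem 4.2(b) only adds and multiplies nonnegative numbers, since the entries for $B_j=\mathit{false}$ are never needed. Suppose it performs $t$ operations on rational inputs of at most $L$ bits. Round each input and each result to floating point, changing it by a factor between $e^{-\delta}$ and $e^{\delta}$.

Zeros remain exact. For a nonzero result, the error in its logarithm is at most $\delta$ plus the errors of its nonzero operands. After $t$ operations the error is therefore at most $(2^{t+1}-1)\delta$. For $0<\eta<1$, the choice $\delta=\eta\,2^{-t-1}$ gives the answer within a factor $e^{\pm\eta}$. Mantissas need $O(t+\log(1/\eta))$ bits and exponents need $O(t+\log L)$ bits. So for polytrees with bounded $k$, such an approximation takes time polynomial in $|C|$, $K$, $L$ and $\log(1/\eta)$ on a Turing machine.

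## References

E. Cator and H. Don. Conditioned multi-type Galton-Watson trees. arXiv:1506.02610, 2015.

T. Chen, K. Dräger, and S. Kiefer. Model checking stochastic branching processes. arXiv:1206.1317, 2012.

G. F. Cooper. The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence*, 42, 1990.

M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3), 1976.

T. E. Harris. *The Theory of Branching Processes*. Springer, 1963.

N. J. Higham. *Accuracy and Stability of Numerical Algorithms*. SIAM, second edition, 2002.

M. Jaeger. Probabilistic role models and the guarded fragment. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 14, 2006.

D. Koller, A. Levy, and A. Pfeffer. P-CLASSIC: A tractable probabilistic description logic. In *AAAI*, pages 390–397, 1997.

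F. R. Kschischang, B. J. Frey, and H.-A. Loeliger. Factor graphs and the sum-product algorithm. *IEEE Transactions on Information Theory*, 47(2), 2001.

J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

A. Pfeffer and D. Koller. Semantics and inference for recursive probability models. In *AAAI*, 2000.
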